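# Optimal Rényi Differential Privacy under Negative Curvature: Sharp Constants and the Ricci Privacy Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a manifold with $\mathrm{Ric}\ge -K$, $K>0$, the heat diffusion mechanism of Chang, Jiang, Mostajeran and Hu is certified only for Rényi budgets $\varepsilon$ above the floor $K\alpha\Delta^2/2$. Their Langevin mechanism goes below the floor on Hadamard manifolds, but its error grows with the distance to an anchor. We determine how far these results can be improved by any mechanism that perturbs a summary of sensitivity $\Delta$. Under the Ricci bound alone, the floor is optimal: below it, the minimax error is unbounded over closed hyperbolic manifolds of any sufficiently large fixed dimension. On a Hadamard manifold of pinched negative curvature, both the floor and the dependence on the anchor can be removed. There the minimax mean squared error is $(9+o(1))\sigma^2$ as $\sigma^2=\alpha\Delta^2/(2\varepsilon)\to\infty$. The constant is $9$ for every such metric and in every dimension, against $m$ for $\mathbb R^m$. We also identify the exact constant on every symmetric Hadamard manifold. It depends only on the Weyl chamber, and it lies between $q^3$ and $\pi^2q^3/3$ for $q\times q$ positive definite matrices.

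## 1 Introduction

Hyperbolic embeddings and covariance matrices are two common kinds of data whose natural geometry is nonpositively curved. The usual way to publish a statistic of such data privately is output perturbation. One bounds the distance $\Delta$ by which a single record can move the statistic, and then replaces the statistic by a random point.

In $\mathbb R^m$, Gaussian noise with variance

$$\sigma^2=\frac{\alpha\Delta^2}{2\varepsilon}$$

per coordinate gives $(\alpha,\varepsilon)$-Rényi differential privacy (RDP; Mironov, 2017). Its mean squared error is $m\sigma^2$ wherever the statistic lies. This paper finds what replaces $m\sigma^2$ under negative curvature.

### 1.1 Motivation

Several intrinsic mechanisms are available. Reimherr et al. (2021) introduced the Riemannian Laplace mechanism. Jiang et al. (2026a) wrap a tangent Gaussian around a public footpoint, and Jiang et al. (2026b) build inference procedures on that construction.

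The closest work is Chang et al. (2026), who release the endpoint of a Brownian motion. Under $\mathrm{Ric}\ge-K$ their budget decreases with the diffusion time, but only to $K\alpha\Delta^2/2$. Their guarantee therefore covers the range $\sigma^2<1/K$. For larger $\sigma$ they add a drift toward an anchor.

None of these mechanisms has bounded worst-case error on hyperbolic space when $\sigma$ is large (Remark 1). The optimal accuracy under *pure* metric privacy is described, up to constants, by packing numbers (Boedihardjo et al., 2024), and on hyperbolic space it is infinite for small budgets. This leaves the following question.

> Is the floor a defect of Brownian motion or of the geometry? Where it can be crossed, what is the least possible error?

### 1.2 Our contribution

We first show that the floor binds every mechanism if only a Ricci lower bound is known (Theorem 1). The examples are closed hyperbolic manifolds of large injectivity radius.

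Their universal covers behave differently. On every Hadamard manifold of pinched negative curvature, the minimax mean squared error is asymptotic to $9\sigma^2$ (Theorem 2). Strong privacy is thus more expensive than in flat space for $2\le m\le 8$, and cheaper for $m\ge10$. The optimal mechanism moves the summary toward an arbitrary anchor by a nearly Maxwell-distributed distance, and then runs Brownian motion for unit time. The lower bound places the summary on a geodesic random walk. A mechanism cannot foresee the later turns of the walk, so its error along the walk is one-sided, and one-sided noise costs a factor $9$.

On a symmetric space, the half-line of possible errors becomes the Weyl chamber. We identify the exact constant as the value of a Fisher information problem on that cone (Theorem 3). To our knowledge, these are the first sharp minimax constants for RDP under negative curvature.

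Several ingredients are borrowed.

- Moving toward a base point and randomizing the distance is the standard proof of property A for trees and hyperbolic groups (Adams, 1994; Yu, 2000). The averaging in Theorem 1 follows the argument for box spaces (Roe, 2003).
- The one-dimensional Fisher information minimizers are known (Bercher and Vignat, 2009). Fisher information has been used to design Euclidean privacy noise by Farokhi and Sandberg (2019) and Alghamdi et al. (2023).
- Lemma 2 is a finite-difference form of the van Trees inequality (Gill and Levit, 1995).
- The comparison of Cartan and Iwasawa projections in Appendix A.6 is familiar from random matrix products (Benoist and Quint, 2016).

### 1.3 Organization

Section 2 collects the tools. Section 3 states the results and reduces them to their main steps. Section 4 treats Fréchet means and covariance matrices, and Section 5 discusses limitations. The appendix contains the proofs.

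## 2 Preliminaries

### 2.1 Background and Notations

Throughout, $\mathcal M$ is a complete connected Riemannian manifold of dimension $m\ge2$, with distance $d$ and injectivity radius $\operatorname{inj}\mathcal M$. It is *Hadamard* if it is simply connected and $\sec\le0$. We call it *pinched* if, in addition, $\sec\le-a^2$ and $\mathrm{Ric}\ge-K$ for some $a,K>0$.

Consider a geodesic triangle in a Hadamard manifold with $\sec\le-1$, whose sides $l_1,l_2$ meet at angle $\theta$. By comparison (Bridson and Haefliger, 1999), the third side $l$ satisfies

$$\cosh l\ge\cosh l_1\cosh l_2-\sinh l_1\sinh l_2\cos\theta .$$

The right side equals $\sin^2(\theta/2)\cosh(l_1+l_2)+\cos^2(\theta/2)\cosh(l_1-l_2)$. Minimizing over $l_2$ shows that it is also at least $\sin\theta\cosh l_1$. Hence

$$l\ge l_1+l_2-\log\frac{2}{\sin^2(\theta/2)},\qquad l\ge l_1-\log\frac2{\sin\theta}. \tag{1}$$

### 2.2 Rényi Divergence and Brownian Motion

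For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP/dQ)^\alpha\,dQ$, with value $\infty$ unless $P\ll Q$. This divergence does not increase under Markov kernels, is jointly lower semicontinuous in total variation, and satisfies $2\,\mathrm{TV}^2\le \mathrm{KL}\le D_\alpha$ (van Erven and Harremoës, 2014).

Let $B_t(x)$ be Brownian motion started at $x$, with generator $\operatorname{div}\nabla$.

**Proposition 1** (Chang et al., 2026, from the Harnack inequality of Wang, 2004). *If $\mathrm{Ric}\ge-K$, then*

$$D_\alpha\big(B_t(x)\,\|\,B_t(x')\big)\le\frac{K\alpha\, d(x,x')^2}{2(1-e^{-2Kt})}.$$

For $\rho=d(o,\cdot)$, Laplacian comparison gives, away from the cut locus,

$$\operatorname{div}\nabla(\rho^2)\le 2m+2\sqrt{(m-1)K}\,\rho. \tag{2}$$

With the radial Itô formula (Hsu, 2002, Theorem 3.5.1), this yields

$$\sup_x\mathbb E\,d(x,B_t(x))^2\le C(m,K,t)<\infty. \tag{3}$$

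### 2.3 Fisher Information on a Cone

We use the dual definition of Fisher information (Huber, 1981). Let $\mathcal F_r$ be the set of probability measures $\mu$ on $\mathbb R^r$ such that

$$\int(2\,\partial_v\phi-\phi^2)\,d\mu\le1\qquad\text{for all }|v|=1,\ \phi\in C_c^\infty(\mathbb R^r). \tag{4}$$

This set is closed under translation and mixtures, hence under convolution with any probability measure.

If $\mu$ has a $C^1$ density $p$ with $\int_{p>0}(\partial_vp)^2/p\le1$ for all unit $v$, integration by parts gives (4). The converse holds when $p$ is smooth and positive: take $\phi=-\chi\,\partial_v\log p$ with cutoffs $0\le\chi\uparrow1$.

**Definition 1.** For a closed convex cone $\mathcal C\subset\mathbb R^r$ with nonempty interior, set

$$\Lambda(\mathcal C)=\inf\Big\{\int|z|^2d\mu:\ \mu\in\mathcal F_r,\ \mu(\mathcal C)=1\Big\}.$$

**Proposition 2.** *Let $\mathcal C$ be a closed chamber of a finite reflection group on $\mathbb R^r$ with $\ell$ reflecting hyperplanes. Then $(r+2\ell)^2/r\le\Lambda(\mathcal C)<\infty$. Moreover,*

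$$\Lambda(\mathbb R^r)=r,\qquad \Lambda([0,\infty)^r)=9r,\qquad q^3\le\Lambda(\{z_1\ge\dots\ge z_q\})\le\frac{\pi^2q^3}3 .$$

*On $[0,\infty)$ the infimum is attained by the Maxwell density, proportional to $z^2e^{-z^2/6}$.*

### 2.4 Symmetric Spaces

A symmetric Hadamard manifold is the product of a Euclidean space and a symmetric space of noncompact type. Write it as $\mathsf G/\mathsf K$ with base point $o$. Let $\mathsf G=\mathsf{NAK}$ be an Iwasawa decomposition, with the Euclidean translations included in $\mathsf A$. Identify the Lie algebra of $\mathsf A$ with $\mathbb R^r$ so that $s\mapsto e^so$ is isometric. The *Weyl chamber* is $\mathcal C=\{s:\beta(s)\ge0\text{ for all positive roots }\beta\}$.

Let $\bar{\mathsf N}$ be the opposite unipotent group, $\mathsf Z$ the centralizer of $\mathsf A$ in $\mathsf K$, and $\bar{\mathsf P}=\mathsf{ZA}\bar{\mathsf N}$. We use three standard facts (Helgason, 1978, Chapters VI and IX).

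**(S1)** The map $(n,s)\mapsto ne^so$ is a diffeomorphism from $\mathsf N\times\mathbb R^r$ onto $\mathcal M$. In these coordinates the metric is

$$|ds|^2+\sum_{\beta>0}e^{-2\beta(s)}\,|(n^{-1}dn)_\beta|^2,$$

where the subscript denotes the root space component. The analogous statement holds for $\bar{\mathsf N}$.

**(S2)** Every point has the form $ke^to$ with $k\in\mathsf K$ and $t\in\mathcal C$.

**(S3)** Multiplication is a diffeomorphism from $\bar{\mathsf N}\times\mathsf Z\times\mathsf A\times\mathsf N$ onto an open set $\Omega\subset\mathsf G$. The map $n\mapsto n\bar{\mathsf P}$ is a diffeomorphism from $\mathsf N$ onto an open subset of $\mathsf G/\bar{\mathsf P}$ with null complement.

By (S1), the maps $H(ne^so)=s$ and $\bar H(\bar ne^so)=s$ are $1$-Lipschitz. So is $ne^so\mapsto ne^{s+t}o$ for $t\in\mathcal C$, which gives

$$d(ne^to,e^to)\le d(no,o)\qquad(n\in\mathsf N,\ t\in\mathcal C). \tag{5}$$

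## 3 Main Results

### 3.1 The Minimax Risk under Rényi Differential Privacy

**Definition 2.** A *mechanism* is a Markov kernel $x\mapsto Q_x$ from $\mathcal M$ to itself. It is *private* if $D_\alpha(Q_x\|Q_{x'})\le\varepsilon$ whenever $d(x,x')\le\Delta$. Its *risk* is $\sup_x\int d(x,y)^2Q_x(dy)$. We write $\mathcal R_{\mathcal M}=\mathcal R_{\mathcal M}(\alpha,\varepsilon,\Delta)$ for the infimum of the risk over private mechanisms.

Thus $Q$ is private exactly when $D\mapsto Q_{f(D)}$ is $(\alpha,\varepsilon)$-RDP for every summary $f$ of sensitivity at most $\Delta$. This class contains all the mechanisms of Section 1.1. No smoothness, equivariance or unbiasedness is assumed.

In the *high-privacy limit*, $\mathcal M$, $\alpha>1$ and $\Delta_0>0$ are fixed, $\sigma\to\infty$, and $\Delta\in(0,\Delta_0]$ may vary arbitrarily. This includes $\varepsilon\to0$ at fixed sensitivity.

### 3.2 The Ricci Floor Binds Every Mechanism

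Fix $\alpha,\Delta$ and $K>0$. Put $a=\sqrt{K/(m-1)}$, so that constant curvature $-a^2$ gives $\mathrm{Ric}=-K$. Let $\Theta$ be the first coordinate of a uniform point on $S^{m-1}$, and define

$$\varepsilon_m=\frac1{\alpha-1}\log\mathbb E\big(\cosh a\Delta-\Theta\sinh a\Delta\big)^{-\alpha(m-1)}.$$

**Theorem 1.** *We have $\varepsilon_m>0$. For each $\varepsilon<\varepsilon_m$ there is $\eta>0$ such that every closed $m$-manifold of constant curvature $-a^2$ satisfies*

$$\mathcal R_{\mathcal M}\ge\eta\,(\operatorname{inj}\mathcal M-\Delta)_+^2 .$$

*Moreover, the supremum of $\mathcal R_{\mathcal M}$ over complete $m$-manifolds with $\mathrm{Ric}\ge-K$ is*

1. *finite for every $m$, if $\varepsilon>K\alpha\Delta^2/2$;*
2. *infinite for every sufficiently large $m$, if $\varepsilon<K\alpha\Delta^2/2$.*

So no mechanism lowers the dimension-free floor of Chang et al. while keeping an error bound that depends only on local geometry. An improvement has to use global information.

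### 3.3 Sharp Constants on Hadamard Manifolds

**Theorem 2.** *On every pinched Hadamard manifold, in the high-privacy limit,*

$$\mathcal R_{\mathcal M}=(9+o(1))\,\sigma^2=(9+o(1))\,\frac{\alpha\Delta^2}{2\varepsilon}.$$

*The lower bound persists if privacy and accuracy are required only for inputs in a closed ball of radius $R$, where $R/\sigma\to\infty$.*

**Theorem 3.** *On every symmetric Hadamard manifold with Weyl chamber $\mathcal C$, in the high-privacy limit,*

$$\mathcal R_{\mathcal M}=(\Lambda(\mathcal C)+o(1))\,\sigma^2 .$$

Together with Proposition 2, these theorems give the following values.

| Manifold | Dimension | $\lim\mathcal R_{\mathcal M}/\sigma^2$ |
|---|---|---|
| $\mathbb R^m$ | $m$ | $m$ |
| Pinched, including $\mathbb H^m$ | $m$ | $9$ |
| $\mathbb H^{m_1}\times\dots\times\mathbb H^{m_r}$ | $\sum m_i$ | $9r$ |
| $q\times q$ positive definite matrices, affine-invariant metric | $q(q+1)/2$ | in $[q^3,\ \pi^2q^3/3]$ |

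**Remark 1** (Earlier mechanisms). The Langevin mechanism $X_t$ of Chang et al. has potential $\lambda\rho^2/2$, where $\rho=d(o,\cdot)$ and $\lambda>K$. Its calibration is $e^{2(\lambda-K)t}=1+(\lambda-K)\sigma^2$. By concavity of the logarithm, $2\lambda t\ge\log(1+\lambda\sigma^2)\ge\log(1+K\sigma^2)$.

By (2), its generator applied to $\rho^2$ is at most $3m-\lambda\rho^2$. Hence $\mathbb E\rho(X_t)^2\le e^{-\lambda t}\rho(x)^2+3m/K$, and

$$\big(\mathbb E\,d(x,X_t)^2\big)^{1/2}\ge\big(1-(1+K\sigma^2)^{-1/4}\big)\,d(o,x)-\sqrt{3m/K}. \tag{6}$$

Its risk is therefore infinite for every admissible $\lambda$.

On a pinched manifold, the wrapped Gaussian turns a distant input by an angle of order $\sigma/\rho(x)$ as seen from the footpoint $o$. By (1), its error is $2\rho(x)-O_{\mathbb P}(\log\rho(x))$ as $\rho(x)\to\infty$. The Laplace density is not integrable once its scale exceeds $1/((m-1)a)$.

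### 3.4 Achieving the Optimum by Retraction and Heat Diffusion

For a cone $\mathcal C$ as in Definition 1, let $\omega(z)=\operatorname{dist}(z,\mathbb R^r\setminus\mathcal C)$. We set $\omega\equiv\infty$ if $\mathcal C=\mathbb R^r$.

**Definition 3.** A *$\mathcal C$-retraction* consists of a $1$-Lipschitz map $H:\mathcal M\to\mathbb R^r$, a continuous map $(u,x)\mapsto\Pi_u(x)$ from $\mathbb R^r\times\mathcal M$ to $\mathcal M$, and a rate $c>0$. With $z=u-H(x)$, we require:

- **(R1)** $d(x,\Pi_u(x))\le|z|$.
- **(R2)** $\Pi_u$ is $1$-Lipschitz. If $\omega(z)>0$, then $\Pi_u$ is smooth near $x$ and its differential at $x$ has norm at most $e^{-c\,\omega(z)}$.

**Lemma 1.** *The following are retractions.*

1. *On a pinched manifold, take $\mathcal C=[0,\infty)$ and $H=-d(o,\cdot)$ for any point $o$. Let $\Pi_u$ be the nearest-point projection onto the closed ball of radius $(-u)_+$ about $o$.*
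2. *On a symmetric Hadamard manifold, take $\mathcal C$ and $H$ from Section 2.4. Let $\Pi_u(ne^so)=ne^{s+(u-s)_{\mathcal C}}o$, where $z_{\mathcal C}$ is the Euclidean projection of $z$ onto $\mathcal C$.*

**Algorithm 1** (Retraction mechanism). Given a summary $x$ and a positive density $p$ on $\mathbb R^r$:

1. Draw $Z\sim p$ and set $U=H(x)+Z$.
2. Compute $\Pi_U(x)$.
3. Release $Y=B_1(\Pi_U(x))$.

Step 1 hides $r$ coordinates of $x$. When $Z$ is deep inside the cone, step 2 contracts the other coordinates so strongly that step 3 hides them at negligible cost. Finite Rényi divergence forces $p$ to have full support, so the noise must leave the cone occasionally. The choice (8) below makes this rare enough.

**Theorem 4.** *Suppose that $\mathrm{Ric}\ge-K$ with $K>0$, and that $\mathcal M$ has a $\mathcal C$-retraction. Put $A=\alpha(\alpha-1)K/(2-2e^{-2K})$.*

*(i) Algorithm 1 is private with the budget $\varepsilon_p$ defined by*

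$$e^{(\alpha-1)\varepsilon_p}=\sup_{|v|\le\Delta}\int p(z)^\alpha p(z+v)^{1-\alpha}\exp\big\{A\Delta^2e^{-2c(\omega(z)-\Delta)_+}\big\}\,dz. \tag{7}$$

*(ii) Fix $\eta>0$ and an interior point $w$ of $\mathcal C$. Let $Z_0\in\mathcal C$ be square integrable with law in $\mathcal F_r$. Let $W$ be independent of $Z_0$, with density proportional to $\exp(-\sqrt{1+|z|^2})$. Take*

$$Z=(1+\eta)\,\sigma Z_0+\sigma^{3/4}w+\sigma^{1/2}W. \tag{8}$$

*In the high-privacy limit, eventually $\varepsilon_p\le\varepsilon$, and the risk is at most $\big((1+\eta)^2\,\mathbb E|Z_0|^2+o(1)\big)\sigma^2$.*

On a pinched manifold, (7) is a one-dimensional integral, and it can be used for calibration at finite $\sigma$.

### 3.5 Lower Bounds on Utility

The lower bounds turn any mechanism into an estimator of a Euclidean location parameter whose error is confined to a cone.

**Definition 4.** A *$\mathcal C$-probe* specifies, for each large $\sigma$, a number $T$ with $T/\sigma\to\infty$ and a random pair $(\gamma,\hat s)$. Here $\gamma:\mathbb R^r\to\mathcal M$ is $1$-Lipschitz and $\hat s:\mathcal M\to\mathbb R^r$ is continuous. Given a private mechanism $Q$, draw $s$ uniformly from $[0,T]^r$, independently of the pair. Then draw $Y\sim Q_{\gamma(s)}$ and put $V=(\hat s(Y)-s)/\sigma$. We require that, for every sequence of private mechanisms in the high-privacy limit,

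- **(P1)** $|V|\le d(\gamma(s),Y)/\sigma+o_{\mathbb P}(1)$;
- **(P2)** $\operatorname{dist}(V,\mathcal C)\to0$ in probability.

**Lemma 2.** *If a $\mathcal C$-probe exists, then $\liminf\mathcal R_{\mathcal M}/\sigma^2\ge\Lambda(\mathcal C)$. Privacy and accuracy are needed only for inputs in the ranges of the maps $\gamma$.*

**Lemma 3.** *A pinched manifold has a $(-\infty,0]$-probe inside any closed ball of radius $R$, where $R/\sigma\to\infty$.*

**Lemma 4.** *A symmetric Hadamard manifold has a $\mathcal C$-probe, where $\mathcal C$ is its Weyl chamber.*

*Proof of Theorems 2 and 3.* The lower bounds follow from Lemmas 2–4, since $\Lambda((-\infty,0])=\Lambda([0,\infty))=9$. The upper bounds follow from Lemma 1 and Theorem 4(ii) on letting $\eta\downarrow0$ and $\mathbb E|Z_0|^2\downarrow\Lambda(\mathcal C)$. ∎

The Harnack inequality produces budgets that are linear in $\alpha$ at all orders at once. No mechanism with a guarantee of that form attains even the order of Theorem 2.

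**Proposition 3.** *Let $\mathcal M$ be pinched, with $\sec\le-a^2$. Suppose that $D_\alpha(Q_x\|Q_{x'})\le\alpha\Delta^2/(2\sigma^2)$ for all $\alpha>1$ whenever $d(x,x')\le\Delta$. Then, as $\sigma\to\infty$ with $\Delta\le\Delta_0$, the risk of $Q$ is at least $(\tfrac14-o(1))(m-1)^2a^2\sigma^4$.*

## 4 Application to Fréchet Means and Covariance Matrices

The Fréchet mean of $N$ points in a ball $B(o,R)$ of a Hadamard manifold has sensitivity at most $2R/N$ (Reimherr et al., 2021). This gives $\sigma^2=2\alpha R^2/(N^2\varepsilon)$.

Suppose that the manifold is pinched, $R/N$ is bounded, and $1\ll\sigma\ll R$. With Maxwell $Z_0$ and $\eta\to0$ slowly enough, Algorithm 1 releases the mean with mean squared error at most

$$(18+o(1))\,\frac{\alpha R^2}{N^2\varepsilon}=o(R^2).$$

By Theorem 2, no output perturbation calibrated to this sensitivity has a smaller leading constant. By (6), the Langevin mechanism anchored at $o$ has worst-case mean squared error at least $(1-o(1))R^2$. To first order, that is no better than releasing the anchor itself.

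For positive definite matrices with the metric $\operatorname{tr}(x^{-1}\dot x\,x^{-1}\dot x)$, the retraction is a triangular factorization. Write $x=n\operatorname{diag}(e^{s_1},\dots,e^{s_q})\,n^\top$ with $n$ unit upper triangular. Step 2 keeps $n$ and adds the decreasing vector $Z_{\mathcal C}$ to $s$. The optimal risk exceeds that of a flat space of the same dimension by a factor of order $q$.

## 5 Discussions and Future Works

A closed hyperbolic manifold and its universal cover have the same local geometry, yet Theorems 1 and 2 give them very different risks. Below the floor, the cost of privacy depends on the geometry at scale $\sigma$, which Ricci curvature does not determine.

The results have three limitations. The $o(1)$ terms depend on $\mathcal M$, $\alpha$ and $\Delta_0$. The lower bounds concern output perturbation, so they do not cover algorithms that make further use of the raw data. Finally, as in Chang et al. (2026), the privacy guarantee assumes an exact Brownian sample.

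It would be useful to compute $\Lambda$ for irreducible chambers of rank at least two, and to find the minimax risk when $\sigma$ is comparable to the curvature scale.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

Let $\varpi$ be the product of $\ell$ linear forms that define the reflecting hyperplanes, each chosen positive inside $\mathcal C$. This polynomial is alternating and divides every alternating polynomial (Humphreys, 1990, §3.13). Its Laplacian is alternating and of lower degree, hence zero. Thus, inside $\mathcal C$,

$$\operatorname{div}\nabla\log\varpi=-|\nabla\log\varpi|^2,\qquad\langle z,\nabla\log\varpi\rangle=\ell .$$

For $b>0$, the field $\Phi=bz-2\nabla\log\varpi$ therefore satisfies

$$2\operatorname{div}\Phi-|\Phi|^2=2b(r+2\ell)-b^2|z|^2 .$$

Let $\mu\in\mathcal F_r$ have finite second moment $S$ and be supported in $\mathcal C+w$, where $w$ is interior to $\mathcal C$. On this set $\Phi$ has linear growth and bounded divergence. Sum (4) over the coordinates of $\chi(z/L)\Phi(z)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. As $L\to\infty$, dominated convergence gives $2b(r+2\ell)-b^2S\le r$. The choice $b=(r+2\ell)/S$ yields $S\ge(r+2\ell)^2/r$. For a measure supported in $\mathcal C$, translate it by $w$ and let $w\to0$.

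For the upper bounds, each of the following $C^1$ densities on $\mathbb R$ has Fisher information $1$:

- the standard Gaussian density, with second moment $1$;
- the Maxwell density, with second moment $9$, for which $\mathbb E(2/z-z/3)^2=\frac43-\frac43+1$;
- the density $\pi^{-1}\cos^2(z/2)$ on $[-\pi,\pi]$, with second moment $\pi^2/3-2$.

Products of these densities have identity Fisher matrix, so they lie in $\mathcal F_r$. The first two give the values $r$ and $9r$. A product of copies of the third has compact support and can be translated into $\mathcal C$, so $\Lambda(\mathcal C)<\infty$.

For the cone $\{z_1\ge\dots\ge z_q\}$, center the $i$th copy at $\pi(q+1-2i)$. The second moment is then $\pi^2q^3/3-2q$. The lower bound for this cone uses $r=q$ and $\ell=q(q-1)/2$. ∎

### A.2 Proof of Theorem 1

Let $\mathbb H$ be hyperbolic $m$-space of curvature $-a^2$. Let $\nu_x$ be the unique probability measure on $\partial\mathbb H$ invariant under the stabilizer of $x$. Fix $x_0,x_1\in\mathbb H$ at distance $\Delta$. The Poisson kernel formula reads

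$$\frac{d\nu_{x_1}}{d\nu_{x_0}}=(\cosh a\Delta-\cos\theta\,\sinh a\Delta)^{-(m-1)},$$

where $\theta$ is the angle at $x_0$ between $x_1$ and the boundary point. Hence $\varepsilon_m=D_\alpha(\nu_{x_1}\|\nu_{x_0})>0$. Given $\varepsilon<\varepsilon_m$, lower semicontinuity provides $\eta>0$ such that

$$\mathrm{TV}(\mu_i,\nu_{x_i})\le\eta\ \text{ for } i=0,1\quad\Longrightarrow\quad D_\alpha(\mu_1\|\mu_0)>\varepsilon. \tag{9}$$

*A random chart.* Let $\mathcal M=\Gamma\backslash\mathbb H$ be closed, with $\iota=\operatorname{inj}\mathcal M>\Delta$, and let $Q$ be private. Draw $\Gamma g$ from the right-invariant probability measure on $\Gamma\backslash\mathrm{Isom}(\mathbb H)$. Define the covering map $\psi(x)=\Gamma gx$. Then $\psi\circ k$ has the same law as $\psi$ for every isometry $k$.

For $i=0,1$, draw $Y_i\sim Q_{\psi(x_i)}$. Let $y_i$ be the unique $\psi$-preimage of $Y_i$ in the open ball $B(x_0,\iota)$ if there is one, and let $y_i=x_0$ otherwise. Finally, draw a boundary point from $\nu_{y_i}$ and call its unconditional law $\mu_i$. The same kernel is applied to $(\psi,Y_0)$ and $(\psi,Y_1)$, so $D_\alpha(\mu_1\|\mu_0)\le\varepsilon$.

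Let $E_i$ be the event $d(Y_i,\psi(x_i))<\iota-\Delta$. On $E_i$, the point $y_i$ is the unique preimage of $Y_i$ in $B(x_i,\iota-\Delta)\subset B(x_0,\iota)$. If $k$ fixes $x_i$, replacing $\psi$ by $\psi\circ k$ preserves the law of $(\psi,Y_i)$ and the event $E_i$. On that event it replaces $y_i$ by $k^{-1}y_i$.

The measure $\mathbb E[1_{E_i}\nu_{y_i}]$ is thus invariant under the stabilizer of $x_i$, so it equals $\mathbb P(E_i)\nu_{x_i}$. It follows that $\mathrm{TV}(\mu_i,\nu_{x_i})\le\mathbb P(E_i^c)$. By (9), $\mathbb P(E_i^c)>\eta$ for some $i$, and the risk is at least $\eta(\iota-\Delta)^2$.

*The threshold.* Item 1 follows from Proposition 1 and (3), with $t$ large enough.

For item 2, note that $\sqrt{m-1}\,\Theta$ converges in law to a standard Gaussian $G$. By Taylor expansion,

$$-(m-1)\log(\cosh a\Delta-\Theta\sinh a\Delta)\ \Rightarrow\ \sqrt K\Delta\,G-K\Delta^2/2 .$$

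Fatou's lemma gives $\liminf_m\varepsilon_m\ge K\alpha\Delta^2/2$, so $\varepsilon<\varepsilon_m$ for large $m$. Closed hyperbolic manifolds exist in every dimension (Borel, 1963). Their fundamental groups are finitely generated and linear, hence residually finite. They therefore have finite covers of arbitrarily large injectivity radius. ∎

### A.3 Proofs of Lemma 1 and Theorem 4

*Lemma 1, pinched case.* Property (R1) is immediate. The map $\Pi_u$ is $1$-Lipschitz because balls are convex, and it is constant if $u\ge0$.

Suppose that $\rho=-u>0$ and $d(o,x)=\rho+z$ with $z>0$. The differential of $\Pi_u$ kills the radial direction. It sends $J(\rho+z)$ to $J(\rho)$ for each normal Jacobi field $J$ that vanishes at $o$. By Rauch comparison, $|J(t)|/\sinh at$ is nondecreasing. The norm of the differential is therefore at most $\sinh a\rho/\sinh a(\rho+z)\le e^{-az}$.

*Lemma 1, symmetric case.* We have $d(x,\Pi_ux)=|z_{\mathcal C}|\le|z|$. The map $z\mapsto z-z_{\mathcal C}$ is $1$-Lipschitz, and hence so is $s\mapsto s+(u-s)_{\mathcal C}$. The latter map equals $u$ wherever $z=u-s\in\mathcal C$.

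By (S1), $\Pi_u$ multiplies the length of the $\beta$-component of a tangent vector by $e^{-\beta(z_{\mathcal C})}\le1$. Since $\beta(z)\ge|\beta|\,\omega(z)$ on $\mathcal C$, (R2) holds with $c=\min_\beta|\beta|$. If there are no roots, $\Pi_u$ is constant and any $c$ works. ∎

*Theorem 4(i).* Let $d(x,x')\le\Delta$. Put $v=H(x)-H(x')$ and $z=u-H(x)$, so that $|v|\le\Delta$. Along a minimizing geodesic from $x$ to $x'$ we have $\omega(u-H)\ge\omega(z)-\Delta$. Hence (R2) gives

$$d(\Pi_ux,\Pi_ux')\le\Delta\, e^{-c(\omega(z)-\Delta)_+}.$$

The density of $U$ at $u$ is $p(z)$ under input $x$, and $p(z+v)$ under input $x'$. For the two joint laws of $(U,Y)$, the quantity $e^{(\alpha-1)D_\alpha}$ therefore equals

$$\int p(z)^\alpha p(z+v)^{1-\alpha}\exp\big\{(\alpha-1)D_\alpha\big(B_1(\Pi_ux)\,\|\,B_1(\Pi_ux')\big)\big\}\,dz .$$

Apply Proposition 1, and then discard $U$.

*Theorem 4(ii).* Put $\tau=(1+\eta)\sigma$. The density $p$ of $Z$ is a mixture of translates of the density of $\sigma^{1/2}W$. It is therefore smooth and positive, with $|\nabla\log p|\le\sigma^{-1/2}$. The law of $Z/\tau$ lies in $\mathcal F_r$, so $\int\langle v,\nabla p\rangle^2/p\le|v|^2/\tau^2$.

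Write $p_v=p(\cdot+v)$. For $|v|\le\Delta_0$ and $t\in[0,1]$, the ratios $p_{tv}/p_v$ tend to $1$ uniformly. Expand $\xi\mapsto\xi^\alpha$ to second order at $\xi=1$, and note that the linear term integrates to zero. With Cauchy–Schwarz, this gives for $|v|\le\Delta$

$$\begin{aligned}\int p^\alpha p_v^{1-\alpha}-1&\le(1+o(1))\frac{\alpha(\alpha-1)}2\int\frac{(p-p_v)^2}{p_v}\\&\le(1+o(1))\frac{\alpha(\alpha-1)}2\int_0^1\!\!\int\frac{\langle v,\nabla p_{tv}\rangle^2}{p_{tv}}\,dz\,dt\\&\le(1+o(1))\frac{\alpha(\alpha-1)\Delta^2}{2\tau^2}.\end{aligned}$$

The exponent in (7) is bounded, and eventually $p^\alpha p_v^{1-\alpha}\le2p$. The exponential factor thus adds at most $C\Delta^2\,\mathbb Ee^{-2c\omega(Z)}$, with $C$ independent of $\sigma$ and $\Delta$.

Since $\mathcal C+\mathcal C\subset\mathcal C$, we have $\omega(Z)\ge\sigma^{3/4}\omega(w)-\sigma^{1/2}|W|$. Consequently

$$\mathbb Ee^{-2c\omega(Z)}\le e^{-c\,\omega(w)\sigma^{3/4}}+\mathbb P\big(|W|>\tfrac12\omega(w)\sigma^{1/4}\big)=o(\sigma^{-2}).$$

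It follows that $\varepsilon_p\le(1+o(1))\,\varepsilon/(1+\eta)^2$, which is eventually below $\varepsilon$.

Finally, (R1), (3) and Minkowski's inequality give, uniformly in $x$,

$$\big(\mathbb E\,d(x,Y)^2\big)^{1/2}\le\tau\,(\mathbb E|Z_0|^2)^{1/2}+O(\sigma^{3/4}).\qquad∎$$

### A.4 Proof of Lemma 2

Put $h=\Delta/\sigma\to0$, so that $\varepsilon=\alpha h^2/2$. We first show that, if $D_\alpha(P'\|P)\le\varepsilon$ and $g$ is bounded, then

$$\mathbb E_{P'}g-\mathbb E_Pg\le\frac h2\big(1+\mathbb E_Pg^2\big)+O(h^2). \tag{10}$$

The implied constant depends only on $\alpha$ and $\sup|g|$.

Apply Young's inequality $\xi\zeta\le\frac1\alpha\xi^\alpha+\frac{\alpha-1}\alpha\zeta^{\alpha/(\alpha-1)}$ with $\xi=dP'/dP$ and $\zeta=1+(\alpha-1)hg$, which is positive for small $h$. Integrating against $P$ gives

$$1+(\alpha-1)h\,\mathbb E_{P'}g\le\frac{e^{(\alpha-1)\varepsilon}}\alpha+\frac{\alpha-1}\alpha\,\mathbb E_P\Big[1+\alpha hg+\frac\alpha2h^2g^2\Big]+O(h^3).$$

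The first term on the right is $1/\alpha+(\alpha-1)h^2/2+O(h^4)$. Rearranging proves (10).

Now take a sequence of private mechanisms with risks at most $S\sigma^2$. By (P1), the laws of $V$ are tight, and $\mathbb E\min(|V|^2,b)\le S+o(1)$ for each $b>0$. Pass to a subsequence along which they converge weakly to $\mu$. Then $\int|z|^2d\mu\le S$, and $\mu(\mathcal C)=1$ by (P2). It remains to show that $\mu\in\mathcal F_r$.

Fix a unit vector $v$ and $\phi\in C_c^\infty(\mathbb R^r)$. Draw $Y'\sim Q_{\gamma(s+\Delta v)}$ and set $V'=(\hat s(Y')-s-\Delta v)/\sigma$. The inputs $\gamma(s)$ and $\gamma(s+\Delta v)$ are within distance $\Delta$. Conditionally on $(\gamma,\hat s,s)$, apply (10) to $g(y)=\phi((\hat s(y)-s)/\sigma)$. After averaging,

$$\mathbb E\phi(V'+hv)-\mathbb E\phi(V)\le\frac h2\big(1+\mathbb E\phi(V)^2\big)+O(h^2).$$

The variable $V'$ is obtained from $s+\Delta v$ by the same kernel that produces $V$ from $s$. Their laws thus differ in total variation by at most $r\Delta/T=o(h)$. Hence the left side equals $h\,\mathbb E\,\partial_v\phi(V)+o(h)$. Dividing by $h/2$ and passing to the limit gives (4). Therefore $S\ge\Lambda(\mathcal C)$. ∎

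### A.5 Proof of Lemma 3

Rescale the metric so that $\sec\le-1$. This multiplies $\Delta$, $\sigma$ and all distances by the same constant. Set

$$L=\sigma^{2/3},\qquad J=\big\lfloor\min(R,\sigma^{4/3})/L\big\rfloor,\qquad T=JL .$$

Then $L=o(\sigma)$, $J=o(\sigma)$ and $T/\sigma\to\infty$.

Let $\gamma$ start at the center of the ball and follow $J$ unit-speed geodesic segments of length $L$. Given the past, each new direction is uniform on the unit tangent sphere. Extend $\gamma$ by constants outside $[0,T]$. It is $1$-Lipschitz and stays in the ball. Define

$$\hat s(y)=T-d(y,\gamma(T)).$$

Then $\sigma V=\mathcal E-d(Y,\gamma(s))$, where

$$\mathcal E=d(Y,\gamma(s))+(T-s)-d(Y,\gamma(T)).$$

The triangle inequality gives $\mathcal E\ge0$. Both (P1) and (P2) will follow from $\mathbb E\,\mathcal E=o(\sigma)$.

Condition on $s$. Put $j=\lceil s/L\rceil$ and $\rho_i=d(Y,\gamma(iL))$. Telescoping gives

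$$\mathcal E\le2L+\sum_{i=j}^{J-1}(\rho_i+L-\rho_{i+1}).$$

The output $Y$ depends on the walk only through its first $j$ segments. For $i\ge j$, the direction chosen at time $iL$ therefore remains uniform given $Y$ and $\gamma|_{[0,iL]}$.

If $\rho_i=0$, the $i$th summand vanishes. Otherwise, by (1), it is at most $\log(2/\sin^2(\theta_i/2))$, where $\theta_i$ is the angle between the new direction and the direction to $Y$. This angle has conditional density proportional to $\sin^{m-2}\theta$ on $[0,\pi]$. Since $m\ge2$, the bound has a finite mean $c_m$. Hence $\mathbb E\,\mathcal E\le2L+c_mJ=o(\sigma)$. ∎

### A.6 Proof of Lemma 4

Let $\xi$ be Haar-uniform on the compact set $\mathsf U=\{n\in\mathsf N:d(no,o)\le1\}$.

**Step 1: generic Iwasawa coordinates lie near the chamber.** We claim that

$$\delta(b):=\sup_{y\in\mathcal M}\mathbb P\big(\operatorname{dist}(\bar H(\xi^{-1}y),\mathcal C)\ge b\big)\longrightarrow0\qquad(b\to\infty). \tag{11}$$

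For $g=\bar n\,\zeta\,e^{t_0}n_0\in\Omega$, decomposed as in (S3), put $F(g)=|t_0|+d(n_0o,o)$. Put $F=\infty$ outside $\Omega$. The sets $\{F\ge b\}$ are closed in $\mathsf G$.

The element $\zeta$ fixes $\mathsf Ao$ pointwise. So for $t\in\mathcal C$, (5) gives

$$d(ge^to,\ \bar ne^{t_0+t}o)=d(n_0e^to,\ e^to)\le d(n_0o,o).$$

Since $\bar H$ is $1$-Lipschitz, $|\bar H(ge^to)-t|\le F(g)$. By (S2), it follows that

$$\delta(b)\le\sup_{k\in\mathsf K}f_b(k),\qquad f_b(k)=\mathbb P\big(F(\xi^{-1}k)\ge b\big).$$

Each $f_b$ is upper semicontinuous by Fatou's lemma. As $b\to\infty$, it decreases to

$$\mathbb P(\xi^{-1}k\notin\Omega)=\mathbb P(k^{-1}\xi\notin\mathsf N\bar{\mathsf P}).$$

This probability is zero by (S3), because $k^{-1}\xi\bar{\mathsf P}$ has an absolutely continuous law on $\mathsf G/\bar{\mathsf P}$. For any $\eta>0$, the open sets $\{f_b<\eta\}$ thus increase with $b$ and cover the compact group $\mathsf K$. One of them is all of $\mathsf K$, which proves (11).

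**Step 2: a random flat.** Take $T=\sigma^2$. We choose a random $n\in\mathsf N$, independent of $(\xi,s)$, such that

$$\mathrm{TV}\big(\mathrm{Law}(ng),\mathrm{Law}(n)\big)\le1/\sigma\quad\text{for all }g\in\bigcup_{t\in[0,T]^r}e^t\,\mathsf U\,e^{-t}. \tag{12}$$

To do so, let $n=e^{bw}\xi'e^{-bw}$, where $\xi'$ is an independent copy of $\xi$ and $w$ is interior to $\mathcal C$. Then $ng=e^{bw}\,\xi'\,(e^{-bw}ge^{bw})\,e^{-bw}$. As $b\to\infty$, the bracket tends to the identity uniformly over the compact set in (12). Right translation is continuous in $L^1(\mathsf N)$, so (12) holds for large $b$.

Define $\gamma(s)=ne^so$ and $\hat s(y)=\bar H(n^{-1}y)$. Since $\mathsf A$ normalizes $\bar{\mathsf N}$, we have $\sigma V=\bar H(e^{-s}n^{-1}Y)$. This gives (P1), because $\bar H$ is $1$-Lipschitz and vanishes at $o$.

**Step 3: perturbing the flat.** Fix $\eta>0$ and let $\mathcal B=\{y:\operatorname{dist}(\bar H(y),\mathcal C)\ge\eta\sigma\}$. If $d(x,x')\le1$, subdivide a geodesic between the two points into pieces of length at most $\Delta$. Pinsker's inequality gives

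$$\mathrm{TV}(Q_x,Q_{x'})\le\lceil1/\Delta\rceil\sqrt{\varepsilon/2}\le\frac{(1+\Delta_0)\sqrt\alpha}{2\sigma}.$$

Apply (12) with $g=e^s\xi e^{-s}$, conditionally on $(s,\xi)$. Then use $d(ne^s\xi o,ne^so)\le1$. We obtain

$$\begin{aligned}\mathbb P(\operatorname{dist}(V,\mathcal C)\ge\eta)&=\mathbb E\,Q_{ne^so}(ne^s\mathcal B)\\&=\mathbb E\,Q_{ne^s\xi o}(ne^s\xi\mathcal B)+O(1/\sigma)\\&=\mathbb E\,Q_{ne^so}(ne^s\xi\mathcal B)+O(1/\sigma).\end{aligned}$$

The last expectation is $\mathbb P(\xi^{-1}y\in\mathcal B)$, where $y=e^{-s}n^{-1}Y$ is independent of $\xi$. By (11), it is at most $\delta(\eta\sigma)\to0$. This proves (P2). ∎

### A.7 Proof of Proposition 3

Rescale so that $a=1$. Fix $0<b<m-1$ and put $R=\Delta\lceil b\sigma^2/\Delta\rceil$. Let $X$ lie at distance $R$ from a point $o$ in a uniform direction, and let $Y\sim Q_X$.

We use group privacy (Bun and Steinke, 2016). If consecutive laws in a chain of $k$ steps satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$, then its endpoints satisfy $D_\alpha\le\alpha k^2\rho$ for all $\alpha>1$. Letting $\alpha\downarrow1$ gives $\mathrm{KL}(Q_X\|Q_o)\le R^2/(2\sigma^2)$.

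For every fixed $y$, the second inequality in (1) gives

$$\mathbb E\,e^{b(R-d(X,y))}\le\mathbb E(2/\sin\theta)^b=:C_b ,$$

where $\theta$ has density proportional to $\sin^{m-2}\theta$. The constant $C_b$ is finite because $b<m-1$.

Apply the Donsker–Varadhan inequality to the law of $(X,Y)$, with reference measure $\mathrm{Law}(X)\otimes Q_o$. It yields

$$b\big(R-\mathbb E\,d(X,Y)\big)\le\frac{R^2}{2\sigma^2}+\log C_b .$$

Hence $\mathbb E\,d(X,Y)\ge b\sigma^2/2-O(1)$. Apply Jensen's inequality and let $b\uparrow m-1$. ∎
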